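# Generalized Wendland covariance models for random sets and non-Gaussian random fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** Positive semidefiniteness ensures that a covariance model is realized by a Gaussian field, but not by a binary field or a field with another marginal distribution. We prove that the Pólya–Askey criterion for positive definiteness is also a criterion for random sets. In dimension $d\ge2$, every scale mixture of $(1-r)_+^{(d+1)/2}$ is the correlation function of a Boolean model of balls at every volume fraction up to $1/12$, and up to $2/5$ if $d=3$. The exponent cannot be lowered. We deduce that the generalized Wendland model with smoothness $\kappa$ and shape $\mu$ is the correlation function of a Boolean model with convex grains if and only if $\kappa\le0$ and $\mu\ge(d+1)/2-\kappa$. For sufficiently rough models ($\kappa\le-1/4$ if $d=3$), the same inequality characterizes the dead leaves models with convex grains. These give finite-range fields with any marginal distribution of finite variance and exactly the generalized Wendland correlation.

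**Keywords and phrases:** Boolean model, compact support, dead leaves model, indicator covariance, Pólya criterion.

**Contents:** 1. Introduction. 2. The Boolean and dead leaves models. 3. Realizability of the generalized Wendland model. 4. An illustration. 5. Conclusions. Appendix A.

## 1. Introduction

Spatial data often record presence and absence, categories, or skewed measurements. Their covariance is nonetheless fitted with models whose validity has been established for Gaussian random fields (RFs). Matheron [16] pointed out that such a model can be incompatible with the marginal distribution of the data. The binary case is the hardest: a correlation function that is realizable by random sets of every volume fraction is realizable with every marginal distribution of finite variance (see Section 3.3).

Abstract characterizations of the covariances of random sets are available [8, 10], but they involve infinitely many inequalities that can rarely be checked. In practice one starts from a construction and computes its covariance, which has produced catalogs of admissible models [9, 14, 19]. Among the familiar models, convex functions are realizable on the line, and completely monotone functions are realizable in every dimension through Poisson hyperplanes [5]. The latter include the Matérn model with smoothness $\nu\le1/2$, but no compactly supported function. Dubrule [6] stressed how little choice this leaves, and Emery [7] showed that several standard constructions cannot produce the circular and spherical models.

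The generalized Wendland ($\mathcal{GW}$) family [12, 4] is the usual compactly supported substitute for the Matérn family. For smoothness $\kappa>0$, it is too regular at the origin to be the correlation of a random set. Bevilacqua, Emery and Faouzi [3] extended it to $-1/2<\kappa<0$, where this obstruction disappears. They proved that, for $d\ge2$, the model is positive semidefinite in $\mathbb R^d$ exactly when
$$\mu\ge\frac{d+1}{2}+\kappa. \tag{1.1}$$
(For $d=1$ and $\kappa<0$, see the correction in [2].)

We show that the rough range opened in [3] frees the $\mathcal{GW}$ model from the Gaussian assumption. For Boolean models with convex grains, the exact counterpart of (1.1) is its mirror image
$$\kappa\le0,\qquad \mu\ge\frac{d+1}{2}-\kappa. \tag{1.2}$$
For sufficiently negative $\kappa$, the same condition gives a finite-range RF with an arbitrary marginal distribution.

Both results rest on a general criterion. Askey's extension of Pólya's theorem [1] states that scale mixtures of a truncated power are positive definite, the sharp exponent being $(d+1)/2$ [13]. Gneiting [11] related such functions to mixtures of covariograms of balls. That is a linear statement, whereas a random set requires a *nonlinear* function of the correlation to be such a mixture. We control these nonlinear functions through an explicit formula for the product of two truncated powers. To our knowledge, no criterion of this kind was available for compactly supported correlations in dimension two or more.

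Section 2 recalls the two constructions that we use. Section 3 states the results, Section 4 applies them to the models used in [3], and Section 5 lists what remains open. The proofs of the theorems are in the Appendix.

## 2. The Boolean and dead leaves models

The material of this section is classical [5, 14, 15]. Write $|G|$ for the volume of $G\subset\mathbb R^d$. Let $\pi$ be a $\sigma$-finite measure on convex bodies, called grains, with $0<\int|G|\,\pi(dG)<\infty$. Its mean covariogram is
$$K(\boldsymbol h)=\int|G\cap(G+\boldsymbol h)|\,\pi(dG).$$
We allow infinitely many small grains per unit volume. The sets below are therefore random measurable sets [10], and need not be closed.

The **Boolean model** is the union of the sets $\boldsymbol s+G$ over a Poisson process with intensity $d\boldsymbol s\,\pi(dG)$. Its volume fraction is $p=1-e^{-K(\boldsymbol 0)}$. Two points at lag $\boldsymbol h$ are both uncovered with probability $(1-p)^2e^{K(\boldsymbol h)}$. Hence the model has volume fraction $p$ and correlation $\phi(\|\boldsymbol h\|)$ if and only if
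$$K=\log(1+a\phi),\qquad a=\frac p{1-p}. \tag{2.1}$$

In the **dead leaves model**, the grains arrive according to a Poisson process in time $t>0$ and carry independent marks with law $F$. The value $Z(\boldsymbol s)$ is the mark of the first grain that covers $\boldsymbol s$, so $Z$ has marginal distribution $F$. Two points have the same first grain with probability $K(\boldsymbol h)/(2K(\boldsymbol 0)-K(\boldsymbol h))$. This probability is the correlation of $Z$ for every nondegenerate $F$ with finite variance. It equals $\phi$ if and only if
$$K\ \text{is proportional to}\ \frac{\phi}{1+\phi}. \tag{2.2}$$

Put $n=(d+1)/2$. The normalized covariogram of a ball of unit diameter is Euclid's hat
$$h_d(r)=c_d\int_r^\infty(1-u^2)_+^{n-1}\,du,\qquad c_d=\frac{2\,\Gamma(n+1/2)}{\sqrt\pi\,\Gamma(n)}.$$
Let $\mathcal H_d$ be the convex cone of functions $\int h_d(r/s)M(ds)$, where $M$ is a finite nonnegative measure on $(0,\infty)$. It consists of the mean covariograms of systems of balls: balls of diameter $s$ have intensity $M(ds)$ divided by their volume. Taking sections gives $\mathcal H_{d+1}\subset\mathcal H_d$. The cone is closed under series and integrals that are finite at the origin. We write $f\preceq g$ when $g-f\in\mathcal H_d$.

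Since $h_3''(r)=3r$ on $(0,1)$, two integrations give the following test [11]. Suppose that $K$ is continuous on $[0,\infty)$, that $K'$ is locally absolutely continuous on $(0,\infty)$, and that $K$ and $K'$ vanish at infinity. If $K''(r)/r$ is nonincreasing and tends to zero, then
$$K\in\mathcal H_3,\qquad M(ds)=-\frac{s^3}{3}\,d\Big(\frac{K''(s)}{s}\Big). \tag{2.3}$$

Models built from balls are stationary and isotropic. If $\phi$ vanishes on $[\beta,\infty)$, all diameters are at most $\beta$. The field is then independent on any two sets more than $\beta$ apart, and in particular it is ergodic.

## 3. Realizability of the generalized Wendland model

### 3.1. A Pólya-type criterion

For $m\ge1$, let $\mathcal A_m$ be the class of functions
$$\phi(r)=\mathbb E(1-\Lambda r)_+^m,$$
where $\Lambda$ is a positive random variable. The classes decrease with $m$, because $(1-r)_+^{m'}$ is a beta scale mixture of $(1-r)_+^m$ for $m'>m$. For integer $m$ they are Williamson's classes of multiply monotone functions [20].

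**Theorem 1.** *Let $d\ge2$ and $\phi\in\mathcal A_{(d+1)/2}$.*

*(a) For every $0<p\le1/12$, $\phi$ is the correlation function of a Boolean model of balls in $\mathbb R^d$ with volume fraction $p$.*

*(b) If $r|\phi'(r)|\le\{10(d+11)\}^{-1}$ for all $r>0$, then $\phi$ is the correlation function of a dead leaves model of balls in $\mathbb R^d$.*

*(c) If $d=3$, statement (a) holds for $p\le2/5$. If moreover $\phi\in\mathcal A_3$, it holds for $p\le1/2$.*

Complements of these sets give the volume fractions $1-p$. The exponent in (a) is optimal, since $(1-r)_+^m$ is not positive semidefinite in $\mathbb R^d$ for $m<(d+1)/2$. Thus, *in every dimension $d\ge2$, the Askey function is the correlation of a random set as soon as it is a correlation at all.*

Members of $\mathcal H_d$ are covariances. The proof therefore also shows that $\phi$ is the correlation of a lognormal RF with squared coefficient of variation $p/(1-p)$, for the same values of $p$.

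### 3.2. Necessary and sufficient conditions

For $\kappa>-1/2$ and $\mu>0$, the $\mathcal{GW}$ model with support radius $\beta$ is $\mathcal{GW}_{\kappa,\mu,\beta}(r)=\phi(r/\beta)$. Here $\phi=0$ on $[1,\infty)$ and, for $0\le r<1$,
$$\phi(r)=\frac{1}{\mathrm B(2\kappa+1,\mu)}\int_r^1(u^2-r^2)^{\kappa}(1-u)^{\mu-1}du. \tag{3.1}$$
For $0<r<1$ this equals the hypergeometric expression used in [3],
$$\phi(r)=\text{const}\cdot(1-r^2)^{\mu+\kappa}\,{}_2F_1\Big(\frac\mu2,\frac{\mu+1}2;\mu+\kappa+1;1-r^2\Big). \tag{3.2}$$
The equality is standard for $\kappa>0$, and both sides are analytic in $\kappa$. The radius $\beta$ plays no role below, so the results also apply to the reparameterized model of [3].

**Theorem 2.** *Let $d\ge2$, $\kappa>-1/2$ and $\mu>0$. The following are equivalent.*

1. *$\mathcal{GW}_{\kappa,\mu,\beta}$ is the correlation function of a Boolean model with convex grains in $\mathbb R^d$, for some volume fraction in $(0,1)$.*
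2. *It is the correlation function of a Boolean model of balls for every volume fraction $0<p\le1/12$, and for every $0<p\le2/5$ if $d=3$.*
3. *$\kappa\le0$ and $\mu\ge(d+1)/2-\kappa$.*

*If $\kappa>0$, it is not the correlation function of any stationary random set.*

For dead leaves models, define
$$\kappa_3=-\frac14,\qquad \kappa_d=-\frac12+\frac1{20(d+11)}\quad(d\ne3).$$

**Theorem 3.** *Let $\kappa>-1/2$ and $\mu>0$.*

*(a) Let $d\ge2$ and $\kappa\le\kappa_d$. Then $\mathcal{GW}_{\kappa,\mu,\beta}$ is the correlation function of a dead leaves model with convex grains in $\mathbb R^d$ if and only if $\mu\ge(d+1)/2-\kappa$. The grains can be taken to be balls.*

*(b) Let $d\le3$. It is the correlation function of a dead leaves model of balls if*
$$\kappa\le-\tfrac14\ \text{ and }\ \mu+\kappa\ge2,\qquad\text{or}\qquad-\tfrac14<\kappa<0\ \text{ and }\ \mu+\kappa\ge1/|\kappa|.$$

*(c) If $\kappa\ge0$, it is not the correlation function of a dead leaves model with convex grains, in any dimension.*

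For $d\le3$, a smoothness value therefore admits such a dead leaves realization for some $\mu$ exactly when it lies in the interval $(-1/2,0)$ added in [3].

### 3.3. Arbitrary marginal distributions

Whenever Theorem 3 provides a dead leaves model, the marks can have any nondegenerate law with finite variance. The resulting RF is isotropic and $\beta$-dependent, and its correlation is exactly $\mathcal{GW}_{\kappa,\mu,\beta}$. The direct and cross covariances of all its indicators are proportional to this same function, as is assumed in median indicator kriging.

If ergodicity is not required, there is a simple dichotomy.

**Corollary 1.** *Let $d\le3$, $\kappa>-1/2$, $\mu>0$ and $\mu+\kappa\ge3$. Then $\kappa\le0$ is necessary and sufficient for the following property: for every nondegenerate distribution $F$ with finite variance, there is a stationary isotropic RF on $\mathbb R^d$ with marginal $F$ and correlation $\mathcal{GW}_{\kappa,\mu,\beta}$.*

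*Proof.* Necessity follows from the triangle inequality argument in Appendix A.4, with $F$ a Bernoulli law.

For sufficiency, center $F$. Apart from a possible atom at zero, $F$ is a mixture of centered two-point laws on $\{x,y\}$, $x<0<y$, with mixing measure proportional to $(y-x)F(dx)F(dy)$. The model belongs to $\mathcal A_3$ by Lemma 3 below. By Theorem 1(c), each two-point law is the marginal of a field with the required correlation. Draw a component of the mixture and then the corresponding field, using the zero field for the atom. All components are centered, so their covariances average to $\operatorname{Var}(F)\,\mathcal{GW}_{\kappa,\mu,\beta}$. ∎

## 4. An illustration

The simulation study in [3] uses $\kappa=-1/4$ and $\mu=1.75$, $2.25$, $3.25$. The estimates of $\kappa$ for the precipitation data of that paper are also close to $-1/4$. All three models are positive semidefinite in $\mathbb R^3$, but Theorems 1–3 distinguish them.

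| $\mu$ | Boolean model in $\mathbb R^2$ | Boolean model in $\mathbb R^3$ | Dead leaves model |
|---|---|---|---|
| 1.75 | balls, $p\le1/12$ | none with convex grains | none with convex grains in $\mathbb R^3$ |
| 2.25 | balls, $p\le2/5$ | balls, $p\le2/5$ | balls, in $\mathbb R^2$ and $\mathbb R^3$ |
| 3.25 | balls, $p\le1/2$ | balls, $p\le1/2$ | balls, in $\mathbb R^2$ and $\mathbb R^3$ |

The realizations are explicit. In $\mathbb R^3$, insert (2.1) or (2.2) into (2.3) to obtain the intensity of balls of each diameter. Planar realizations are sections of these. In the first row, the planar model exists by Theorem 2 and lies exactly on the boundary of (1.2).

## 5. Conclusions

The Pólya–Askey criterion yields random sets with no loss in the exponent. For the $\mathcal{GW}$ family, it gives the exact parameter region of Boolean models with convex grains in every dimension $d\ge2$. In three dimensions and for $\kappa\le-1/4$, this whole region is compatible with every marginal distribution of finite variance.

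Some questions remain open. For $\kappa<0$, we do not know whether non-convex grains or other random sets realize models in the strip $(d+1)/2+\kappa\le\mu<(d+1)/2-\kappa$. The bounds $1/12$, $2/5$ and $\kappa_d$ are not claimed to be optimal, and for $d\neq3$ our $\kappa_d$ is close to $-1/2$. Finally, the spherical model does not belong to $\mathcal A_2$, and our results do not decide whether it is realizable in $\mathbb R^3$.

## Appendix A

### A.1. Products of truncated powers

Let $d\ge2$, $n=(d+1)/2$ and $A_\lambda(r)=(1-\lambda r)_+^n$. Angle brackets denote the average over $\vartheta\in(0,\pi)$.

To pass from integer to half-integer $n$, we use the following remark. Suppose that a measure $\sigma$ on a bounded interval $(0,Y]$ satisfies $\int y^j\sigma(dy)=b^j/j$ for all positive integers $j$. Then $y\,\sigma(dy)$ has the moments of Lebesgue measure on $(0,b]$, and so equals it. The identity therefore holds for all real $j\ge1$.

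**Lemma 1.** *Let $0\le\lambda\le1$.*

*(i) $A_1A_\lambda-(1-\lambda)^nA_1$ is a nonnegative mixture of the functions $A_\ell$, $\ell\ge1$.*

*(ii) For $0<s\le1$, put*
$$B=1-\lambda s^2,\qquad R=\sqrt{(1-s^2)(1-\lambda^2s^2)},\qquad L_\lambda(s)=\frac{2^{1-n}n}{c_d}\big\langle(B+R\cos\vartheta)^n\big\rangle.$$
*Then, for $0<r<1$,*
$$A_1(r)A_\lambda(r)=\int_r^1L_\lambda(s)\,\partial_s\{h_d(r/s)\}\,ds. \tag{A.1}$$

*Proof.* (i) For integer $n$ this is a case of Williamson's product theorem [20]. Put $u=1-r$, $c=1-\lambda$ and
$$P_j(v)=\Big\langle\big|\sqrt{c+\lambda v}+\sqrt{\lambda v}\,e^{i\vartheta}\big|^{2j}\Big\rangle.$$
For integer $j$, the formulas of Parseval and Leibniz give
$$P_j(v)=\sum_{l=0}^j\binom jl^2(\lambda v)^l(c+\lambda v)^{j-l}=\frac1{j!}\,\partial_v^j\{v^j(c+\lambda v)^j\}.$$
By Taylor's formula,
$$\frac{u^j(c+\lambda u)^j}{j}=\int_0^u(u-v)^{j}P_j(v)\,\frac{dv}{u-v}.$$
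The remark extends this identity to $j=n$.

The average $\langle|x+ye^{i\vartheta}|^{2n}\rangle$ is even and convex in each of $x$ and $y$. Hence $P_n$ is nondecreasing. Integration by parts gives
$$A_1A_\lambda=c^nu^n+\int_0^1(u-v)_+^n\,dP_n(v),$$
and $(u-v)_+^n=(1-v)^nA_{1/(1-v)}(r)$.

(ii) Note that $B^2-R^2=(1-\lambda)^2s^2$, so $0\le R\le B\le1$. Let $Q(z)=(1-z)(1-\lambda z)$ and let $j$ be a positive integer. The function $g(\tau)=Q(\sqrt\tau)^j/\sqrt\tau$ vanishes to order at least $j$ at $\tau=1$. Taylor's formula gives
$$Q(r)^j=\frac{2r(-1)^j}{(j-1)!}\int_r^1(s^2-r^2)^{j-1}g^{(j)}(s^2)\,s\,ds,$$
and Cauchy's formula gives
$$g^{(j)}(s^2)=2\,j!\operatorname*{Res}_{z=s}\frac{Q(z)^j}{(z^2-s^2)^{j+1}}.$$

Substitute $z=s(1+w)/(1-w)$. All powers of $1-w$ cancel, and the residue becomes $2s(4s^2)^{-j-1}$ times the constant term of
$$\{Q(s)w^{-1}-2B+Q(-s)w\}^j.$$
Since $Q(s)Q(-s)=R^2$, this constant term is $(-2)^j\langle(B+R\cos\vartheta)^j\rangle$. Therefore
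$$\frac{Q(r)^j}{j}=\int_r^1\Big\langle\Big\{\frac12\Big(1-\frac{r^2}{s^2}\Big)(B+R\cos\vartheta)\Big\}^j\Big\rangle\frac{2r\,ds}{s^2-r^2}.$$
By the remark, this holds for $j=n$. It is (A.1), because $\partial_s\{h_d(r/s)\}=c_d\,rs^{-2}(1-r^2/s^2)^{n-1}$. ∎

**Lemma 2.** *For $0\le\lambda\le1$, one has $0\preceq A_1A_\lambda\preceq(1+10\lambda)A_1$.*

*Proof.* Put $x=s^2$, $R_0=\sqrt{1-x}$ and
$$\Phi(B,R)=\big\langle(B+R\cos\vartheta)^{n-2}\sin^2\vartheta\big\rangle.$$
Integration by parts in $\vartheta$ gives
$$\big\langle(B+R\cos\vartheta)^{n-1}\cos\vartheta\big\rangle=(n-1)R\,\Phi(B,R). \tag{A.2}$$
Hence $-\partial_xL_\lambda$ is a positive constant, independent of $\lambda$, times
$$W_\lambda=\frac{2\lambda}{n-1}\big\langle(B+R\cos\vartheta)^{n-1}\big\rangle+\{(1-\lambda)^2+2\lambda B\}\,\Phi(B,R)\ \ge0.$$

By (A.1), $A_1A_\lambda$ belongs to $\mathcal H_d$. Its mixing measure is $-dL_\lambda$ on $(0,1)$ together with an atom $L_\lambda(1)=(1-\lambda)^nL_0(1)$ at $s=1$. It remains to show that
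$$W_\lambda\le(1+10\lambda)W_0,\qquad W_0=\Phi(1,R_0).$$
We use the inequalities $R\le R_0\le R/B$ and $1-\lambda\le B\le1$.

*Case $n\ge2$.* We first show that $\Phi(B,R)\le W_0$. If $n\ge3$, then $\Phi$ is nondecreasing in $B$ and, by convexity and symmetry, in $R$. If $2\le n\le3$, concavity gives $\Phi(B,R)\le\Phi(1,R/B)\le\Phi(1,R_0)$.

Next, (A.2) yields
$$nW_0-\big\langle(1+R_0\cos\vartheta)^{n-1}\big\rangle=(R_0^{-1}-R_0)\big\langle(1+R_0\cos\vartheta)^{n-2}\cos\vartheta\big\rangle\ge0.$$
By convexity, $\langle(B+R\cos\vartheta)^{n-1}\rangle\le\langle(1+R_0\cos\vartheta)^{n-1}\rangle\le nW_0$. Thus
$$W_\lambda\le\Big(1+\lambda^2+\frac{2n\lambda}{n-1}\Big)W_0\le(1+5\lambda)W_0.$$

*Case $n=3/2$.* Now $\Phi(1,\cdot)$ is nondecreasing, so $W_0\ge\Phi(1,0)=1/2$. We bound the three terms of $W_\lambda$.

- By Jensen's inequality, the first term is at most $4\lambda\le8\lambda W_0$.
- We have $B\,\Phi(B,R)\le\Phi(1,1)=4\sqrt2/(3\pi)<3/4$. Hence $2\lambda B\,\Phi(B,R)\le3\lambda W_0$.
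- We have $B+R\cos\vartheta\ge(1-\lambda)^2(1+R_0\cos\vartheta)$. It suffices to check this at $\cos\vartheta=\pm1$, using $B+R\ge B(1+R_0)$ and $B-R=(1-\lambda)^2x/(B+R)$. Hence $(1-\lambda)^2\Phi(B,R)\le(1-\lambda)W_0$.

The three bounds add up to $(1+10\lambda)W_0$. ∎

### A.2. Proof of Theorem 1

Let $\mathcal P_\ell$ be the cone of finite nonnegative mixtures of the $A_{\ell'}$ with $\ell'\ge\ell$. Let $f\in\mathcal P_\ell$ and $0<\lambda\le\ell$. By scaling and integration, Lemmas 1 and 2 give $\mathcal P_\ell\subset\mathcal H_d$ and
$$fA_\lambda\in\mathcal P_\ell,\qquad fA_\lambda\preceq11f. \tag{A.3}$$
They also give a decomposition
$$f(1-A_\lambda)=f_+-f_-,\qquad f_\pm\in\mathcal P_\ell,\qquad f_++f_-\preceq(d+11)\frac\lambda\ell\,f. \tag{A.4}$$
Indeed, it suffices to consider $f=A_1$ and $\ell=1$. Take $f_+=\{1-(1-\lambda)^n\}A_1$ and $f_-=A_1A_\lambda-(1-\lambda)^nA_1$. Their sum is $\preceq(2n+10)\lambda A_1$.

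Let $\lambda(t)$, $0<t<1$, be the quantile function of $\Lambda$, and put $\phi_t=\int_0^tA_{\lambda(u)}\,du$. Then $\phi_1=\phi$, and the chain rule gives
$$\log(1+a\phi)=\int_0^1\frac{aA_{\lambda(t)}}{1+a\phi_t}\,dt,\qquad\frac{\phi}{1+\phi}=\int_0^1\frac{A_{\lambda(t)}}{(1+\phi_t)^2}\,dt. \tag{A.5}$$

**(a)** Here $a\le1/11$. Fix $t$ and put $f_j=A_{\lambda(t)}\phi_t^{\,j}$. By (A.3), $f_j\in\mathcal P_{\lambda(t)}$ and $f_{j+1}\preceq11f_j$. Hence
$$\frac{A_{\lambda(t)}}{1+a\phi_t}=\sum_{j\ge0}a^{2j}(f_{2j}-af_{2j+1})\in\mathcal H_d.$$
The claim follows from (A.5) and (2.1).

**(b)** Put $D_t=t-\phi_t=\int_0^t(1-A_{\lambda(u)})\,du$ and $\eta=\lambda(t)^{-1}\int_0^t\lambda(u)\,du$. At $r=1/(n\lambda(t))$,
$$r|\phi'(r)|\ge n\int_0^t\lambda(u)\,r\,(1-\lambda(u)r)^{n-1}du\ge\eta\,(1-1/n)^{n-1}\ge\eta/e.$$
The hypothesis thus gives $(d+11)\eta\le q:=e/10$.

By (A.4) and induction, $A_{\lambda(t)}D_t^{\,j}$ is a difference of two members of $\mathcal P_{\lambda(t)}$ whose sum is $\preceq q^jA_{\lambda(t)}$. In particular, $A_{\lambda(t)}D_t^{\,j}\succeq-q^jA_{\lambda(t)}$. Since $0\le D_t\le t$, we may expand:
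$$\frac{A_{\lambda(t)}}{(1+\phi_t)^2}=\sum_{j\ge0}\frac{(j+1)A_{\lambda(t)}D_t^{\,j}}{(1+t)^{j+2}}\ \succeq\ \frac{2-(1-q)^{-2}}{(1+t)^2}\,A_{\lambda(t)}.$$
The last coefficient is positive. The claim follows from (A.5) and (2.2).

**(c)** Let $K=\log(1+a\phi)$ and, where $\phi>0$, put
$$x_j=\frac{a(-r)^j\phi^{(j)}}{1+a\phi},\qquad j=0,1,2,3.$$
Then
$$r^2(K''-rK''')=x_2-x_1^2+x_3-3x_1x_2+2x_1^3. \tag{A.6}$$
By (2.3), it suffices to show that this is nonnegative. For $\phi\in\mathcal A_2$, the term $x_3$ is understood as a nonnegative measure.

*Let $\phi\in\mathcal A_2$ and $a\le2/3$.* Put $u=\sqrt\phi$ and $b=au^2$. With $Y=(1-\Lambda r)_+$, we have $-r\phi'=2\,\mathbb E(Y-Y^2)\le2u(1-u)$. Hence
$$x_1\le\frac{2au(1-u)}{1+b}\le\frac13.$$
The Cauchy–Schwarz inequality gives $x_2\ge x_1^2/(2x_0)$, where $x_0=b/(1+b)$. Dropping $x_3$, we see that (A.6) is nonnegative if $1-2x_0\ge x_1(3-4x_0)$. This follows from
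$$1-b^2\ge\{1-(2u-1)^2\}(1-b/3).$$
The last inequality is clear for $b\le1/3$. For $1/3<b\le2/3$, it holds because $2u-1\ge\sqrt{6b}-1\ge b$.

*Let $\phi\in\mathcal A_3$ and $a\le1$.* Put $v=x_2/x_1^2$. The Cauchy–Schwarz inequality gives $v\ge2/(3x_0)$ and $x_3\ge x_2^2/(2x_1)$. Convexity gives $-r\phi'\le1-\phi$, and so $x_1\le1-2x_0\le1-4/(3v)$. Since $3v-2-v^2/2\le5/2$, the expression (A.6) is at least
$$x_1^2\Big\{v-1-x_1\Big(3v-2-\frac{v^2}2\Big)\Big\}\ge x_1^2\Big(v+\frac{10}{3v}-\frac72\Big)\ge0.\qquad∎$$

### A.3. Two properties of the rough model

From now on, $\phi$ is the function (3.1), $m=\mu+\kappa$ and $\varepsilon=-2\kappa$.

**Lemma 3.** *If $-1/2<\kappa\le0$ and $m\ge1$, then $\phi(r)=\mathbb E(1-\Lambda r)_+^m$ for some random variable $\Lambda\ge1$.*

*Proof.* By (3.1) and the duplication formula, for $\xi>0$,
$$\int_0^1r^{\xi-1}\phi(r)\,dr=\text{const}\cdot\frac{2^\xi\,\Gamma(\xi/2)\,\Gamma(\xi/2+\kappa+1/2)}{\Gamma(\xi+m+\kappa+1)}.$$
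Dividing by the Mellin transform of $(1-r)_+^m$ gives
$$\Psi(\xi)=\text{const}\cdot\frac{\Gamma(\xi/2+1/2+\kappa)\,\Gamma(\xi+m+1)}{\Gamma(\xi/2+1/2)\,\Gamma(\xi+m+1+\kappa)}.$$
Here $\Psi(0)=1$, since both transforms are equivalent to $1/\xi$ at zero. Gauss's integral for the digamma function gives
$$-\frac{\Psi'(\xi)}{\Psi(\xi)}=\int_0^\infty e^{-(\xi+1)t}\,\frac{e^{|\kappa|t}-1}{1-e^{-t}}\Big\{\frac{e^{|\kappa|t}+1}{1+e^{-t}}-e^{-mt}\Big\}dt,$$
and the integrand is nonnegative. Thus $-\log\Psi$ is a Bernstein function that vanishes at zero. It follows that $\Psi$ is the Laplace transform of a nonnegative random variable [18], which we call $\log\Lambda$. Uniqueness of Mellin transforms finishes the proof. ∎

On $(0,1)$, define
$$y=-\frac{r\phi''}{\phi'},\qquad f=y-\varepsilon,\qquad z=\frac{r^2\phi'''}{\phi'},\qquad t=\frac{1+\phi}{-r\phi'}.$$

**Lemma 4.** *Let $-1/2<\kappa<0$. If $m\ge3/2$, then $f>0$ and $r|\phi'|\le2\kappa+1$. If $m\ge2$, then also*
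$$z\ge\varepsilon(1+y)+\frac{m-2}{m-1}f^2,\qquad t\ge\frac{1+f/2}{1-\varepsilon}+\frac{2(m-1)}{my}. \tag{A.7}$$

*Proof.* Put $N=m-\varepsilon/2$, so that $N>1$. The hypergeometric equation for (3.2) reads
$$(1-r^2)\phi''+\{\varepsilon/r+2(N-1)r\}\phi'-N(N-1)\phi=0.$$
Equivalently,
$$(1-r^2)f=r^2\Big\{2(m-1)+N(N-1)\frac{\phi}{-r\phi'}\Big\}. \tag{A.8}$$
Hence $f>0$, which means that $G(r)=-r^\varepsilon\phi'(r)$ is decreasing. Therefore
$$1-\phi(r)=\int_0^rv^{-\varepsilon}G(v)\,dv\ge\frac{r|\phi'(r)|}{1-\varepsilon},$$
which proves the first assertion.

Now let $m\ge2$. Lemma 3 gives $-r\phi'/\phi\ge mr/(1-r)$, and (A.8) then gives $f\le(m-1)r/(1-r)$. It follows that
$$\frac{r^2}{1-r^2}\ge\frac{f^2}{(m-1)(m-1+2f)}.$$
Differentiating the hypergeometric equation gives
$$(1-r^2)\{z-\varepsilon(1+y)\}=r^2\big\{2(m-2)f+(m-2+\varepsilon/2)(m-1+\varepsilon/2)\big\}.$$
The right side is at least $r^2(m-2)(m-1+2f)$. This proves the bound on $z$.

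The function $H=-r^{-\varepsilon}G'=-\phi'f/r$ has derivative $r^{-2}\phi'\{z-\varepsilon(1+y)\}\le0$. Hence, for $v<r$,
$$G(v)\ge G(r)+H(r)\,\frac{r^{1+\varepsilon}-v^{1+\varepsilon}}{1+\varepsilon}.$$
Integrating against $v^{-\varepsilon}dv$ yields
$$\frac{1-\phi}{-r\phi'}\ge\frac{1+f/2}{1-\varepsilon}.$$
Lemma 3 and the Cauchy–Schwarz inequality give $\phi\phi''\ge\frac{m-1}m\phi'^2$, that is, $\phi/(-r\phi')\ge(m-1)/(my)$. Adding twice this to the previous display proves the bound on $t$. ∎

### A.4. Proof of Theorem 2

Statement 3 implies statement 2 by Lemma 3 and Theorem 1. Statement 2 trivially implies statement 1.

Let $\kappa>0$. By (3.1), $\phi(r)=\mathbb E(1-r^2/U^2)_+^\kappa$, where $U$ has the beta law with parameters $2\kappa+1$ and $\mu$. Since $\mathbb E\,U^{-1}<\infty$, dominated convergence gives $1-\phi(r)=o(r)$. For a binary field, $1-\phi$ is proportional to the probability that two values differ. The triangle inequality then gives $1-\phi(r)\le j\{1-\phi(r/j)\}$ for every positive integer $j$. Letting $j\to\infty$ gives $\phi\equiv1$, a contradiction.

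It remains to show that statement 1 implies $m\ge(d+1)/2$. By (2.1) and (3.2), the mean covariogram $K$ is radial and vanishes beyond distance 1, and $K(1-\delta)\sim\text{const}\cdot\delta^m$ as $\delta\downarrow0$. In particular, $\pi$-almost every grain $G$ has diameter at most 1.

Let $0<\delta\le1/2$ and $r=1-\delta$, and let $\boldsymbol\omega$ be a unit vector. If $\boldsymbol s$ and $\boldsymbol s'$ belong to $G\cap(G+r\boldsymbol\omega)$, then $\|\boldsymbol s-\boldsymbol s'\pm r\boldsymbol\omega\|\le1$. Hence
$$\|\boldsymbol s-\boldsymbol s'\|^2+2r\,|(\boldsymbol s-\boldsymbol s')\cdot\boldsymbol\omega|\le2\delta.$$
The intersection thus lies in a cylinder of radius $\sqrt{2\delta}$ and height $4\delta$. Its volume is at most $C\delta^{(d+1)/2}$, where $C$ denotes constants that depend only on $d$.

The intersection is empty unless $r\boldsymbol\omega\in G-G$. The set $G-G$ is convex and contains the origin, so such directions have spherical measure at most $d\,2^d|G-G|$. By the Rogers–Shephard inequality [17], $|G-G|\le\binom{2d}{d}|G|$. Averaging over $\boldsymbol\omega$ and integrating over $G$, we obtain
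$$K(1-\delta)\le C\,K(0)\,\delta^{(d+1)/2}. \tag{A.9}$$
Hence $m\ge(d+1)/2$. ∎

### A.5. Proof of Theorem 3

Put $k=\phi/(1+\phi)$.

**(c)** The case $\kappa>0$ is excluded by Theorem 2, whose argument works in every dimension. If $\kappa=0$, then $\phi=(1-r)_+^\mu$ and $k''(0+)=-\mu/4<0$. But covariograms of convex bodies are convex along rays, which contradicts (2.2).

**(b)** It suffices to treat $d=3$. In both cases $m\ge2$. On $(0,1)$,
$$k''-rk'''=\frac{-\phi'}{r(1+\phi)^2}\,\Theta,\qquad\Theta=y+z-\frac{2+6y}{t}+\frac6{t^2}.$$
Moreover $k'(1-)=0$ and $k''(1-)\ge0$. By (2.3), it suffices to show that $\Theta\ge0$.

*Case $\varepsilon\ge1/2$.* By (A.7), $z\ge(1+y)/2$ and $t\ge y+\frac32+\frac1y\ge\frac72$. Hence
$$2t^2\,\Theta\ge12-(1+3y)\,t(4-t).$$
This is positive if $t\ge4$, which holds whenever $y\ge2$. Otherwise, there are two possibilities.

- If $y\le3/2$, the subtracted term is at most $\frac{11}2\cdot\frac74<12$.
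- If $3/2<y<2$, then $t\ge11/3$, and the subtracted term is at most $7\cdot\frac{11}9<12$.

*Case $\varepsilon<1/2$ and $m\ge2/\varepsilon$.* Put $T=yt$ and $g=T-2$. Then, identically,
$$\Theta=z-y^2+\frac y{T^2}\big\{(g-y)^2+yg^2+2g-2y-y^2\big\}.$$
Since $1/(m-1)\le2\varepsilon/3$ and $2/m\le\varepsilon$, the bounds (A.7) give
$$z-y^2\ge\varepsilon\Big(1-f-\frac23f^2\Big),\qquad g\ge y+\frac{y^2}2-\frac\varepsilon2(1-y)(2+y)\ge f+\frac{y^2}2.$$
Therefore
$$\Theta\ge\Big(\frac{yg}T\Big)^2+\varepsilon J,\qquad J=1-f-\frac23f^2-\frac{y(1-y)(2+y)}{T^2}.$$
We distinguish three situations.

- Let $y\ge1$. If $f\le2/3$, then $J>0$. Otherwise put $v=f-2/3>0$. Since $g\ge y+y^2/2$, we have
$$\frac{yg}T\ge y-\frac{4y}{y^2+2y+4}\ge y-\frac23=v+\varepsilon.$$
Hence $\Theta\ge(v+\varepsilon)^2-\varepsilon(\frac23v^2+\frac{17}9v)\ge0$.

- Let $y<1$ and $f\le1/2$. Since $T\ge2$, we have $J\ge1-\frac12-\frac16-\frac14>0$.

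- Let $y<1$ and $f>1/2$. Then $g\ge y$, so $yg/T\ge y^2/3$ and $J\ge\frac9{10}-f-\frac23f^2$. This lower bound is positive for $f\le5/8$. For $5/8<f<1$, concavity shows that it is at least $-\frac94(f-\frac58)$. Since $\varepsilon(f-\frac58)\le\frac14(y-\frac58)^2$, we obtain
$$\Theta\ge\Big(\frac{y^2}3\Big)^2-\Big\{\frac34\Big(y-\frac58\Big)\Big\}^2\ge0.$$
The last step holds because $y>5/8$ and the quadratic $y^2/3-3y/4+15/32$ has no real root.

**(a)** The function $k$ is equivalent to $\phi$ at the edge of the support, so necessity follows from (2.2) and (A.9). For $d=3$, sufficiency is contained in (b). For $d\neq3$, Lemma 3 gives $\phi\in\mathcal A_{(d+1)/2}$, and Lemma 4 gives
$$r|\phi'(r)|\le2\kappa+1\le\frac1{10(d+11)}.$$
Theorem 1(b) then applies. ∎
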